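# NO FINITE HORN AXIOMATIZATION OF d-SEPARATION, EVEN WITH AUXILIARY PREDICATES ON SETS OF VARIABLES

Claude

*Autonomous unpublished manuscript*

## 1. ABSTRACT

Geiger [1] proved that d-separation in directed acyclic graphs (DAGs) has no finite complete set of Horn axioms. His theorem concerns axioms that mention only the independence predicate, and the infinite family of rules behind it reduces to three axioms once one more predicate is allowed. We show that no such enlargement of the language yields completeness. With finitely many auxiliary predicates, whose arguments are subsets of the $n$ given variables, every sound and complete set of Horn axioms needs an axiom with $2^{\Omega(n)}$ antecedents. If arbitrarily many auxiliary atoms are allowed, the least number of fully instantiated rules in a sound and complete Horn system on $n$ variables is $(n!)^{1-o(1)}$. Both results are unconditional. They also hold for undirected graphs, for which Geiger asked whether finitely many Horn axioms suffice.

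Section 2 fixes the terminology and discusses earlier work. Section 3 proves the incompleteness theorem. Section 4 finds the size of the smallest complete system and treats other graphical models. Section 5 describes the limits of the results.

## 2. DEPENDENCY MODELS AND HORN SYSTEMS

Let $N$ be a set of $n$ variables. A *statement* is an expression $I(A,Z,B)$, where $A,Z,B\subseteq N$ are pairwise disjoint and $A,B$ are nonempty. There are at most $4^n$ statements. We identify a variable with its singleton, and take logarithms to base 2.

**Definition:** An interior node of a path in a DAG is a *collider* if both of its edges on the path point into it. The path is *active given $Z$* if its interior non-colliders lie outside $Z$ and each collider is in $Z$ or has a descendant in $Z$. The DAG *satisfies* $I(A,Z,B)$ if no path between $A$ and $B$ is active given $Z$. A statement $\tau$ is a *consequence* of a set $\Sigma$ of statements, written $\Sigma\models\tau$, if every DAG on $N$ that satisfies $\Sigma$ satisfies $\tau$.

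These are the "single consequences" of [1]. Our lower bounds use only two properties of the definition, both immediate.

**(P1)** A DAG that violates $I(u,\emptyset,v)$ has a collider-free path from $u$ to $v$. If $u',v'$ lie on a collider-free path and the DAG satisfies $I(u',Z,v')$, then $Z$ contains a node of the path strictly between $u'$ and $v'$.

**(P2)** Let a DAG consist of one directed path and isolated nodes, and let $u,v$ lie on the path. Then it satisfies $I(u,Z,v)$ if and only if $Z$ contains a node strictly between $u$ and $v$.

Geiger's proof rests on the rules

$$I(A_2,A_1,A_3)\ \&\ \cdots\ \&\ I(A_m,A_{m-1},A_{m+1})\ \&\ I(A_{m+1},A_m,A_1)\ \to\ I(A_{m+1},\emptyset,A_m\cup A_1).\tag{1}$$

He shows that they cannot be derived from Horn axioms with fewer antecedents, which gives a lower bound on the number of antecedents that is linear in $n$. Cyclic families of the same kind were used for embedded multivalued dependencies [2, 3], for probabilistic conditional independence [4], and for Gaussian conditional independence [5]. Li [6] proved a result of a different kind, which he notes was observed earlier by Studený. DAG models are not closed under passing to a subset of the variables, so no set of clauses characterizes them. That result does not concern the derivation of consequences.

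All these arguments keep the language fixed, and this can matter. Hannula and Kontinen [7] obtained a finite axiomatization of database conditional independence by adding inclusion dependencies and rules that introduce new variables. The rules (1) need much less.

**Example:** Let $J$ be a new ternary predicate, and consider the axioms

$$I(B,A,C)\to J(A,B,C),$$
$$J(A,B,C)\ \&\ I(C,B,D)\to J(A,C,D),$$
$$J(A,B,C)\ \&\ I(C,B,A)\to I(C,\emptyset,B\cup A).$$

Read $J(A,B,C)$ as "every collider-free path between $B$ and $C$ has an interior node in $A$". The first two axioms then hold by (P1). The third holds because a shortest collider-free path from $C$ to $B\cup A$ would have an interior node in $B\cup A$. From the antecedents of (1) the axioms derive $J(A_1,A_i,A_{i+1})$ for $i=2,\dots,m$, and then the conclusion of (1). So three axioms capture the whole family.

It is natural to ask whether a few more predicates capture every consequence. To our knowledge, no earlier result on graphical separation excludes this. The following definition covers all such attempts at once.

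**Definition:** A *Horn system* over $N$ consists of a finite set of *atoms*, which includes all statements, and a set of *rules* $\Gamma\to\varphi$, where $\Gamma$ is a set of atoms and $\varphi$ is an atom. The *arity* of the rule is $|\Gamma|$. Atoms that are not statements are *auxiliary*. An atom is *derivable* from a set $\Sigma$ of statements if it belongs to the least set that contains $\Sigma$ and is closed under the rules. The system is *sound* if, for every $\Sigma$, each statement derivable from $\Sigma$ is a consequence of $\Sigma$. It is *complete* if the converse holds.

Auxiliary atoms need not have any meaning, rules may be recursive, and the systems for different $n$ may be unrelated.

By *Horn axioms with auxiliary predicates* we mean Horn clauses built from $I$ and finitely many further predicates, each with a fixed number of arguments ranging over subsets of $N$. The axioms may use any operations on sets, and any side conditions that do not mention the predicates, such as disjointness or being a singleton. Their instances over $N$ form a Horn system. With $h$ auxiliary predicates of at most $s$ arguments, it has at most $4^n+h2^{sn}=2^{O(n)}$ atoms.

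Our method comes from monotone circuit complexity, which Afrati, Cosmadakis and Yannakakis [8] used to prove inexpressibility results for Datalog. The lower bound argument adapts Razborov's approximation method [9] and the lifting theorems of [10, 11, 12], in the form that uses spread families [13]. Lower bounds of this type are known to extend to cyclic circuits; see [14]. The main new ingredient is an encoding of about $n\log n$ bits in the order of the nodes on a path, arranged so that a single statement can test a pair of pieces of that information. The encoding has the same source of capacity as the write-once memories of Rivest and Shamir [15]. We prove everything that we use.

## 3. NON-AXIOMATIZABILITY WITH AUXILIARY PREDICATES

**THEOREM 3.1.** For every $b>0$ there is a $\delta>0$ such that the following holds for all large $n$. Every sound and complete Horn system over $n$ variables with at most $2^{bn}$ atoms has at least $2^{2^{\delta n}}$ rules, and has a rule of arity at least $2^{\delta n}$.

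In particular, no set of Horn axioms of bounded arity with finitely many auxiliary predicates is sound and complete for d-separation.

The theorem follows from a trade-off between atoms and rules. Let $r\ge7$, $g\ge3$ and $t\ge1$ be integers with

$$n\ \ge\ r(g+1)(t+1)+1,\tag{2}$$

and put

$$k=rg,\qquad w=(r-6)g,\qquad q=2k\cdot2^{6r^2},\qquad M=(g/3)^t.$$

**Lemma 3.1:** Suppose a sound and complete Horn system over $N$ has $a$ atoms and $\rho$ rules. Put $L=\lceil2\log(\rho(2n)^n)\rceil$ and $\kappa=kqL$. If $M\ge2\kappa$, then

$$a>\tfrac12(M/\kappa)^w.$$

**Proof of Theorem 3.1:** Take $r=12$ and a fixed integer $g\ge12\cdot2^{3b+3}$. Let $t$ be the largest integer satisfying (2). Then $t=n/(12(g+1))-O(1)$, and $tw=6gt\ge n/3$ for large $n$.

Suppose $\rho\le2^{2^t}$. Since $k$ and $q$ are constants, $\kappa=O(2^t)$, so $\kappa\le4^t$ for large $n$. Hence $M/\kappa\ge(g/12)^t\ge2^{(3b+3)t}$. Lemma 3.1 gives $a>\frac12 2^{(b+1)n}\ge2^{bn}$, contrary to the hypothesis. Therefore $\rho>2^{2^t}$.

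If all rules have arity at most $s$, then $\rho\le a(a+1)^s\le2^{(bn+1)(s+1)}$. Thus $s+1>2^t/(bn+1)$, and $\delta=1/(13(g+1))$ gives both bounds for large $n$. □

Lemma 3.1 needs three further lemmas. Lemma 3.2 encodes information in paths. Lemma 3.3 supplies an unsolvable system of constraints that looks solvable on any $w$ positions. Lemma 3.4 is a probabilistic estimate.

**Definition:** A nonempty family $F$ of sets is *$\kappa$-spread over $\alpha$* if every member contains $\alpha$ and each set $\gamma$ disjoint from $\alpha$ is contained in at most $\kappa^{-|\gamma|}|F|$ members. When $\alpha=\emptyset$ we say that $F$ is *$\kappa$-spread*.

**The encoding.** Put $m=r(g+1)$. By (2), we can choose in $N$ distinct *checkpoints* $c_0,\dots,c_m$ and, disjoint from them and from each other, *pools* $Q_1,\dots,Q_r$ of $(g+1)t$ variables each. On a path that visits the checkpoints in order, *gap $\ell$* is the part strictly between $c_{\ell-1}$ and $c_\ell$. Assign the first $g+1$ gaps to $Q_1$, the next $g+1$ to $Q_2$, and so on.

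Let $V=\{1,\dots,r\}\times\{1,\dots,g\}$. We call its $k$ elements *positions*. The position $u=(i,j)$ belongs to pool $i$, and $c_u$ denotes $c_{(i-1)(g+1)+j}$. An *item* at $u$ is a pair $(u,S)$ with $S\subseteq Q_i$ and $|S|=jt$. A *layout* is a set $x=\{(u,S_u):u\in V\}$, with one item at each position, such that

$$S_{i,1}\subset S_{i,2}\subset\dots\subset S_{i,g}\qquad\text{for each } i.$$

Let $X$ be the family of all layouts.

A layout $x$ determines a DAG $D_x$, consisting of one directed path and isolated nodes. The path runs from $c_0$ to $c_m$ through the checkpoints in order. The $j$-th gap of pool $i$ consists of $S_{i,j}\setminus S_{i,j-1}$ in some fixed order, where $S_{i,0}=\emptyset$ and $S_{i,g+1}=Q_i$.

Let $\sigma=I(c_0,\emptyset,c_m)$. Let $\Sigma_0$ consist of the statements

$$I(c_0,c_{\ell-1},c_\ell)\qquad(2\le\ell\le m),\tag{3}$$

$$I(c_{\ell-1},\,Q_i\setminus T,\,c_\ell)\qquad(\text{gap $\ell$ assigned to } Q_i,\ \ T\subseteq Q_i,\ \ |T|=t-1).\tag{4}$$

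For items $e=(u,S)$ and $e'=(v,S')$ whose positions belong to pools $i<i'$, define

$$\tau(e,e')=\tau(e',e)=I\big(c_u,\ S\cup(Q_{i'}\setminus S'),\ c_v\big).$$

**Lemma 3.2:**

(a) $D_x$ satisfies $\Sigma_0$ and violates $\sigma$. It violates $\tau(e,e')$ only if $e,e'\in x$.

(b) If a DAG satisfies $\Sigma_0$ and violates $\sigma$, there is a layout $x$ such that the DAG violates $\tau(e,e')$ for all $e,e'\in x$ from different pools.

(c) $X$ is $M$-spread.

**Proof:** (a) The first assertion follows from (P2). For the second, the part of $D_x$ between $c_u$ and $c_v$ contains $Q_i\setminus S_u$ and $S_v$. If it avoids $S\cup(Q_{i'}\setminus S')$, then $S\subseteq S_u$ and $S_v\subseteq S'$. Comparing sizes gives $S=S_u$ and $S'=S_v$.

(b) By (P1) there is a collider-free path from $c_0$ to $c_m$. Applying (P1) to (3) for $\ell=m,m-1,\dots,2$ shows that it visits all the checkpoints in order. By (4), each gap contains at least $t$ nodes of its pool. A pool has $g+1$ gaps and $(g+1)t$ nodes. So each of these gaps contains exactly $t$ nodes of the pool, and together they exhaust it.

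For $u=(i,j)$, let $S_u$ be the set of nodes of $Q_i$ that precede $c_u$. These sets form a layout. If $u,v$ belong to pools $i<i'$, then $S_u$ precedes $c_u$ and $Q_{i'}\setminus S_v$ follows $c_v$. By (P1), the DAG violates the corresponding statement $\tau$.

(c) In a uniformly random layout the pools are independent. It therefore suffices to show that $j$ given items of one pool all occur with probability at most $M^{-j}$.

If they can occur together, their sets form a chain. The chain cuts the pool into parts of sizes $s_0t,\dots,s_jt$, where $s_h\ge1$ and $\sum s_h=g+1$. By symmetry, the probability is the reciprocal of the number of ordered partitions of the pool with these sizes. Divide the pool into $t$ rows of $g+1$ nodes and partition each row separately. This shows that the number of partitions is at least

$$\left(\frac{(g+1)!}{s_0!\cdots s_j!}\right)^{t}.$$

For positive integers, $s!\,s'!\le(s+s'-1)!$. Hence $s_0!\cdots s_j!\le(g+1-j)!$. Finally,

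$$\frac{(g+1)!}{(g+1-j)!}\ \ge\ \frac{g!}{(g-j)!}\ \ge\ (g!)^{j/g}\ \ge\ (g/3)^j.\qquad\square$$

The next lemma uses Tseitin's parity constraints [16] on an expander. Its family of safe labelings is the standard pebble-game strategy for such constraints; compare [17].

**Lemma 3.3:** There are a graph $H$ on $V$ with no edge inside a pool, a nonempty set $\Lambda_u$ of at most $q$ *labels* for each $u\in V$, a relation of *disagreement* between labels at adjacent positions, and a family of *safe* labelings of subsets of $V$ of size at most $w$, such that:

(a) Every labeling of all of $V$ has a disagreement.

(b) The empty labeling is safe, and a safe labeling has no disagreement.

(c) Every restriction of a safe labeling is safe. A safe labeling of $U$ extends to a safe labeling of any $U'\supseteq U$ with $|U'|\le w$.

**Proof:** Join each pair of positions from different pools independently with probability $p=\min(1,r/g)$.

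Between two disjoint sets of $2g$ positions there are at least $2g^2$ such pairs. The probability that none is an edge is at most $(1-p)^{2g^2}\le\exp(-2k)$. There are at most $3^k$ choices of the two sets, and $3^k\exp(-2k)<1/2$.

Put $d=6r^2+\lceil\log k\rceil+1$. Since $kp\le r^2$, the probability that some degree is at least $d$ is at most

$$k\binom kd p^d\le k(3r^2/d)^d\le k2^{-d}\le1/2.$$

We can therefore fix $H$ so that all degrees are less than $d$ and any two disjoint sets of at least $2g$ positions are joined by an edge.

Let $|U|\le w$, so that $H-U$ has at least $6g$ vertices. Then $H-U$ has a component with at least $2g$ vertices. Otherwise some union of components would have between $2g$ and $4g$ vertices, and no edge would join it to the remaining vertices, of which there are at least $2g$. This large component is unique, because two of them would be joined by an edge. Call it $C(U)$. By uniqueness, $C(U')\subseteq C(U)$ whenever $U\subseteq U'$ and $|U'|\le w$.

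Fix $u_0\in C(\emptyset)$. Put $\chi(u_0)=1$, and $\chi(u)=0$ for $u\ne u_0$. A label at $u$ is an assignment of bits to the edges at $u$ whose sum is $\chi(u)$ modulo 2. Since $u_0$ is not isolated, $1\le|\Lambda_u|\le2^{d-1}\le q$ for all $u$. Labels at adjacent positions disagree if they give their common edge different bits. In a labeling of $V$ without disagreement, the sum of all bits would count each edge twice and yet equal $\sum_u\chi(u)=1$ modulo 2. This proves (a).

For an assignment $z$ of bits to all edges of $H$, call $u$ a *defect* if the sum of $z$ at $u$ differs from $\chi(u)$ modulo 2. Call a labeling of $U$, where $|U|\le w$, *safe* if it is induced by some $z$ that has exactly one defect, lying in $C(U)$. Such a labeling has no disagreement, and $z=0$ shows that the empty labeling is safe. This proves (b).

Restrictions are safe because $C(U)$ can only grow when $U$ shrinks. To extend from $U$ to $U'$, take a path within $C(U)$ from the defect to a vertex of $C(U')$, and flip the bits on its edges. No edge at a vertex of $U$ changes. The only defect now lies in $C(U')$, so the new assignment induces the required labeling. □

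The third lemma is an elementary form of the robust sunflower estimates used in [11, 12, 13].

**Lemma 3.4:** Let $L$ be a positive integer. Let $F$ be a $(kqL)$-spread family of sets of items, all of the same size $\ell\le k$. Suppose each member of $F$ prescribes a label in $\Lambda_u$ for each of its items $(u,S)$; different members may prescribe different labels. Give every item $(u,S)$ an independent uniform label from $\Lambda_u$. Then, with probability at least $1-(2/3)^L$, some member of $F$ receives all its prescribed labels.

**Proof:** Let $W$ contain each item independently with probability $1/q$, independently of the labels. For one item $e$ at a time, replace every requirement on the label of $e$ by the requirement $e\in W$.

Such a replacement does not increase the probability of success. To see this, condition on the labels and memberships of all other items. If a member not containing $e$ has all its requirements met, success is certain both before and after. Otherwise, success is possible only if some member containing $e$ has all its other requirements met. In that case the probability is at least $1/q$ before the replacement and exactly $1/q$ after it.

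It thus suffices to bound the probability that $W$ contains a member of $F$. Put $\theta=1/(qL)$. We can couple $W$ so that it contains $L$ independent random sets, each including every item independently with probability $\theta$. Let $\xi$ count the members of $F$ inside the first of these. Then $\mathbb E\xi=|F|\theta^\ell$. Grouping the pairs $x,x'\in F$ by $\gamma=x\cap x'$ gives

$$\mathbb E\xi^2=\sum_{x,x'\in F}\theta^{2\ell-|x\cap x'|}\le\theta^{2\ell}\sum_{x\in F}\sum_{\gamma\subseteq x}(\theta kqL)^{-|\gamma|}|F|=(\mathbb E\xi)^2\Big(1+\frac1k\Big)^{\ell}\le3(\mathbb E\xi)^2.$$

By the Cauchy–Schwarz inequality, $\Pr[\xi>0]\ge1/3$. So all $L$ sets fail with probability at most $(2/3)^L$. □

**Proof of Lemma 3.1 (by contradiction):** Assume $a\le\frac12(M/\kappa)^w$.

*Step 1: the premises.* Let $y$ be any function that gives each item $(u,S)$ a label in $\Lambda_u$. Let $\Sigma_y$ consist of $\Sigma_0$ and all statements $\tau(e,e')$ such that the positions of $e,e'$ are adjacent in $H$ and $y(e),y(e')$ disagree. Then

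$$\Sigma_y\models\sigma.\tag{5}$$

Indeed, by Lemma 3.2(b), a counterexample would give a layout on which $y$ has no disagreement, contrary to Lemma 3.3(a). We shall find a $y$ such that $\sigma$ is not derivable from $\Sigma_y$.

For an atom $\varphi$, let $X_\varphi$ be the set of layouts $x$ such that $\varphi$ is *not* derivable from the set of all statements satisfied by $D_x$. Soundness and Lemma 3.2(a) give $X_\sigma=X$. For every rule $\Gamma\to\varphi$,

$$X_\varphi\subseteq\bigcup_{\psi\in\Gamma}X_\psi.\tag{6}$$

*Step 2: kernels.* A *kernel* of a family $Y\subseteq X$ is a set $\alpha$ of at most $w$ items such that some subfamily of $Y$ is $\kappa$-spread over $\alpha$. We claim that every $Y$ with $|Y|>(\kappa/M)^w|X|$ has a kernel.

Write $Y[\alpha]=\{x\in Y:\alpha\subseteq x\}$, and choose $\alpha$ to maximize $\kappa^{|\alpha|}|Y[\alpha]|$. By maximality, $Y[\alpha]$ is nonempty and $\kappa$-spread over $\alpha$. Comparison with $\alpha=\emptyset$, followed by Lemma 3.2(c), gives

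$$|Y|\le\kappa^{|\alpha|}|Y[\alpha]|\le(\kappa/M)^{|\alpha|}|X|.$$

Hence $|\alpha|<w$, which proves the claim.

*Step 3: pruning.* Start with $X^*=X$. As long as there are an atom $\varphi$ and a layout $x\in X_\varphi\cap X^*$ that contains no kernel of $X_\varphi\cap X^*$, delete $x$ from $X^*$ and charge it to $\varphi$.

At most $(\kappa/M)^w|X|$ layouts are charged to any one atom $\varphi$. Otherwise, by Step 2, some family $F$ of layouts charged to $\varphi$ is $\kappa$-spread over a set $\alpha$ with $|\alpha|\le w$. Just before the first member of $F$ was deleted, all of $F$ lay in $X_\varphi\cap X^*$. That member then contained the kernel $\alpha$, so it could not have been charged to $\varphi$.

From now on $X^*$ denotes the final family, and a *kernel of $\varphi$* means a kernel of $X_\varphi\cap X^*$. By construction,

$$\text{every }x\in X_\varphi\cap X^*\text{ contains a kernel of }\varphi.\tag{7}$$

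Our assumption on $a$ gives $|X^*|\ge|X|/2$. Since $X$ is $M$-spread, $X^*$ is $(M/2)$-spread and hence $\kappa$-spread. As $X_\sigma=X$, the empty set is a kernel of $\sigma$.

*Step 4: choosing $y$.* A kernel is a subset of a layout, so it has at most one item at each position. Call it *safe* if the labeling that $y$ induces on its positions is safe. We claim that $y$ can be chosen with the following property.

$(*)$ For every rule $\Gamma\to\varphi$, if $\varphi$ has a safe kernel, then some $\psi\in\Gamma$ has a safe kernel.

Choose the values of $y$ independently and uniformly. Fix a rule $\Gamma\to\varphi$, a kernel $\alpha$ of $\varphi$, and a family $F\subseteq X_\varphi\cap X^*$ that is $\kappa$-spread over $\alpha$. By (6) and (7), for each $x\in F$ we can fix a kernel $\beta_x\subseteq x$ of some atom in $\Gamma$. None of these choices depends on $y$.

Condition on values of $y$ on $\alpha$ that make $\alpha$ safe. By Lemma 3.3(c), their restriction to $\alpha\cap\beta_x$ is safe and extends to a safe labeling of the positions of $\beta_x$. Let $x\setminus\alpha$ prescribe the labels of this extension on $\beta_x\setminus\alpha$, and arbitrary labels on its other items. If $y$ meets this prescription, then $\beta_x$ is safe.

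The family $\{x\setminus\alpha:x\in F\}$ is $\kappa$-spread, and the labels outside $\alpha$ are still independent and uniform. By Lemma 3.4, the probability that $\alpha$ is safe while no $\beta_x$ is safe is at most $(2/3)^L$.

There are $\rho$ rules, and at most $2^k|X|\le2^nn!\le(2n)^n$ sets $\alpha$. The choice of $L$ gives $\rho(2n)^n(2/3)^L<1$. So some $y$ satisfies $(*)$, and we fix it.

*Step 5: the contradiction.* No member of $\Sigma_y$ has a safe kernel. If $\varphi\in\Sigma_0$, then $X_\varphi=\emptyset$ by Lemma 3.2(a), so $\varphi$ has no kernel at all. If $\varphi=\tau(e,e')$ with $y(e),y(e')$ in disagreement, the same lemma shows that every layout in $X_\varphi$ contains $e$ and $e'$. Since $\kappa>1$, every kernel of $\varphi$ must contain both items. By Lemma 3.3(b), it is not safe.

By $(*)$, the set of atoms without a safe kernel is closed under the rules. It therefore contains every atom derivable from $\Sigma_y$. But $\sigma$ has the safe kernel $\emptyset$, so $\sigma$ is not derivable from $\Sigma_y$. By (5), this contradicts completeness. □

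## 4. EXTENSIONS OF THE THEOREM

Theorem 3.1 limits the number of auxiliary atoms. We now remove that limit. One complete system then simply lists candidate counterexamples and eliminates them one by one. The next theorem shows that this system is optimal up to a factor $1+o(1)$ in the exponent.

**THEOREM 4.1.** Let $\rho(n)$ be the least number of rules in a sound and complete Horn system over $n$ variables, with no restriction on auxiliary atoms or on arity. There is a constant $\varepsilon>0$ such that, for all large $n$,

$$\left(\frac{\varepsilon n}{\log^3n}\right)^{n}\ \le\ \rho(n)\ \le\ 3(8n)^n.$$

Thus $\log\rho(n)=(1+o(1))\log n!$. The upper bound is achieved with rules of arity at most two.

**Proof:** *Lower bound.* Consider a sound and complete system with $\rho$ rules. We may assume $\rho\le n^n$. An auxiliary atom that is the conclusion of no rule is never derivable, so we may discard it along with the rules that use it. This leaves $a\le\rho+4^n$ atoms.

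Take $r=\lceil\log n\rceil$ and $t=r^2$, and let $g$ be the largest integer satisfying (2). Then $g=(1+o(1))n/\log^3n$ and $rgt=n(1-O(r^{-2}))$. For large $n$ we have

$$\kappa\le n^{O(1)}2^{6t}\le2^{7t},\qquad M/\kappa\ge(g/384)^t\ge2,\qquad tw=(1-6/r)\,rgt\ge n-7n/r.$$

Since $1\le g/384\le2^r$, Lemma 3.1 gives

$$\rho+4^n\ \ge\ a\ >\ \tfrac12(g/384)^{n-7n/r}\ \ge\ \tfrac12(g/384)^n\,2^{-7n}.$$

The lower bound follows.

*Upper bound.* Call a DAG a *forest* if its underlying undirected graph has no cycle. We use the following lemma, whose idea goes back to Geiger and Pearl [18]. Its proof is given below.

**Lemma 4.1:** If a DAG violates a statement, then so does some forest obtained from it by deleting edges.

There are at most $(2n)^n$ forests on $N$. Indeed, after rooting each component, it suffices to record for each non-root node its neighbor toward the root and the direction of that edge.

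Introduce an auxiliary atom $K_G$ for every forest $G$. For every statement $\tau$, take the rules

$$\tau\to K_G\quad\text{for each forest $G$ that violates }\tau,\qquad\qquad\{K_G:G\text{ violates }\tau\}\to\tau.$$

If $\Sigma\models\tau$, each forest that violates $\tau$ violates a member of $\Sigma$. So $\tau$ is derivable, and the system is complete.

For soundness, we show by induction on derivations that every derived statement is a consequence of $\Sigma$, and that $K_G$ is derived only if $G$ fails to satisfy $\Sigma$. Rules of the first kind clearly preserve this. For the second kind, suppose that a DAG satisfies $\Sigma$ and violates $\tau$. Deleting edges preserves every satisfied statement. So Lemma 4.1 gives a forest $G$ that satisfies $\Sigma$ and violates $\tau$. The antecedent $K_G$ has then not been derived, and the rule does not apply.

Finally, replace each long rule by a chain of rules of arity at most two, using new atoms for the initial segments of its conjunction. The total number of rules is at most $4^n(2(2n)^n+1)\le3(8n)^n$. □

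**Proof of Lemma 4.1:** Let the statement be $I(A,Z,B)$, and let $d(v)$ be the length of a shortest directed path from $v$ to $Z$. Among the paths between $A$ and $B$ that are active given $Z$, choose $\pi$ to minimize the *cost*

$$\operatorname{length}(\pi)+2\sum_{v\text{ a collider of }\pi}d(v).$$

For each collider $v$, fix a shortest directed path $T_v$ from $v$ to $Z$. It suffices to show that $T_v$ meets $\pi$ only in $v$ and that the paths $T_v$ are pairwise disjoint. Their union with $\pi$ is then a tree in which $\pi$ is active.

*Case 1: some $T_v$ meets $\pi$ again.* Let it first do so at $u$, after $s\ge1$ steps. Replace the part of $\pi$ between $v$ and $u$ by these steps. On the new path, $v$ and the inserted nodes are non-colliders outside $Z$. If $u$ is now a collider, it has a directed path to $Z$, and $d(u)=d(v)-s$. If $u$ is now an interior non-collider, its retained edge points away from it, so it was a non-collider of $\pi$ and lies outside $Z$. The new path is therefore active. Its cost exceeds that of $\pi$ by at most $s+2d(u)-2d(v)<0$, a contradiction.

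*Case 2: Case 1 does not occur, but $T_v$ meets $T_{v'}$ for some $v\neq v'$.* Let $u$ be the first node of $T_v$ that lies on $T_{v'}$. It is off $\pi$, and the two paths reach it after $s\ge1$ and $s'\ge1$ steps. Replace the part of $\pi$ between $v$ and $v'$ by these two segments. The result is an active path on which $u$ is a collider and $v,v'$ are not. Its cost exceeds that of $\pi$ by at most $s+s'+2d(u)-2d(v)-2d(v')<0$, again a contradiction. □

The lower bounds depend very little on the choice of graphical model.

**THEOREM 4.2.** Theorem 3.1 and the lower bound of Theorem 4.1 remain true when consequence is defined with respect to any one of the following:

(a) separation in undirected graphs on $N$;

(b) d-separation in DAGs whose node set contains $N$, that is, DAGs with hidden variables;

(c) d-separation in any class of DAGs on $N$ that includes every DAG consisting of one directed path and isolated nodes.

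In each case it suffices to require completeness for conclusions $I(u,\emptyset,v)$, with $u,v$ single variables. In case (a), the upper bound of Theorem 4.1 also holds.

**Proof:** The proof of Lemma 3.1 refers to DAGs only through Lemma 3.2(a) and (b), and uses completeness only for the conclusion $\sigma$. Those two parts need only (P1), (P2), and the presence of the graphs $D_x$ in the class. These conditions hold in cases (b) and (c); hidden nodes on the path do not affect the argument. They hold in case (a) when directions are dropped and every path is regarded as collider-free.

For the upper bound in case (a), use undirected forests. Lemma 4.1 is then immediate, since a violation is witnessed by a single path. □

For undirected graphs, Pearl and Paz [19] gave a finite complete set of axioms in which only transitivity is disjunctive. Geiger [1, Section 2] asked whether transitivity can be replaced by finitely many Horn axioms. By Theorem 4.2(a) it cannot, even with auxiliary predicates.

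One may also let a derivation use fresh variables as working space, provided that every statement over $N$ that it derives is a consequence of the premises.

**Corollary 4.3:** Suppose a set of Horn axioms of bounded arity, with finitely many auxiliary predicates, is sound and complete for d-separation over $n$ variables when instantiated over those variables and $f(n)$ fresh ones. Then $f(n)=\Omega(n\log n)$.

**Proof:** Regard every atom that mentions a fresh variable as auxiliary. The instances form a Horn system over $N$ with $2^{O(n+f(n))}$ atoms. Since the arity is bounded, it has $2^{O(n+f(n))}$ rules. Now apply Theorem 4.1. □

## 5. CONCLUSIONS

The rules that Geiger used can be absorbed by one auxiliary predicate, but the full consequence relation of d-separation cannot be absorbed by any finite number of them. With finitely many predicates on the given variables, complete Horn axioms need exponential arity. With unlimited auxiliary atoms, the number of rules needed has the same leading exponent as the number of orderings of the variables. Both obstructions already arise for conclusions that assert a marginal independence, and both persist for undirected graphs.

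The results have two limits. First, they concern Horn derivations, and make no claim about disjunctive axioms or rules with negation. Second, completeness refers to statements about variables that are single nodes, and the counting in Lemma 3.2(b) uses this. We do not know whether Theorem 3.1 holds for systems that are required to derive only those consequences that stay valid when each variable is replaced by an arbitrary set of nodes. It also remains open whether the factor $\log^3n$ in Theorem 4.1 can be removed.
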